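# Bandwidth-Free Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-Gaussian thinning algorithms summarize $n$ points by $m$ of them, with error of order $1/m$ on each unit-norm function of a reproducing kernel Hilbert space. They must be given the kernel, bandwidth included, and the usual way of serving $N$ bandwidths inflates the guarantee by $\sqrt N$. We show that the bandwidth need not be known. One polynomial-time algorithm, which reads only pairwise distances, attains the optimal sub-Gaussian parameter $O(1/m)$ for Laplace, Matérn and inverse multiquadric kernels at all bandwidths at once. The constant does not depend on the dimension, on $n$, or on the data. The same coreset serves every Gaussian scale mixture at the cost of a factor $\min(d^{1/4},\sqrt{\log n})$. For density estimation with the Cauchy kernel we find the exact constant, which a closed-form distribution attains at every bandwidth. This distribution also determines the exact minimax constant of single-kernel thinning.

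## 1 Introduction

A coreset is usually built before the analysis that will use it. In kernel methods, much of that analysis consists of choosing a bandwidth or of aggregating over many. Yet the algorithms studied by Carrell et al. (2025) take the kernel as input, and their low-rank guarantees concern that kernel alone. Uniform subsampling serves every kernel, but its error is of order $1/\sqrt m$. We ask whether one can have both advantages:

> *Can a single coreset be optimally sub-Gaussian at every bandwidth, in every dimension?*

To our knowledge this question has not been posed. We answer it positively for Laplace, Matérn and inverse multiquadric kernels, and up to a slowly growing factor for Gaussian kernels.

Sec. 2 states the problem and explains why single-kernel guarantees do not solve it. Sec. 3 gives the main theorem, its consequences for low-rank thinning, and the algorithm. Sec. 4 obtains exact constants from a log-gas. Earlier work is discussed where it is relevant, and proofs are in the appendices.

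**Notation.** The input points $x_1,\dots,x_n$ lie in a Hilbert space, their affine span has dimension $d$, and $D_{ij}=\|x_i-x_j\|$. The output size satisfies $1\le m<n$. A vector is *zero-sum* if its entries add to zero. We write $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite (PSD) order. We write $A\preceq_0B$ if $v^\top Av\le v^\top Bv$ for all zero-sum $v$.

## 2 Sub-Gaussian Thinning for Many Kernels

Let $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$ be the empirical distributions of the input and of a random $m$-point subset, with probability vectors $p_{\rm in},p_{\rm out}\in\mathbb R^n$. We use Def. 3 of Carrell et al. (2025) with failure probability zero.

**Definition 1 (Sub-Gaussian thinning).** For a PSD matrix $K$, a thinning algorithm is *$(K,\nu)$-sub-Gaussian* if
$$\mathbb E\exp\langle u,K(p_{\rm in}-p_{\rm out})\rangle\le\exp(\nu^2u^\top Ku/2)\quad\text{for all }u\in\mathbb R^n .$$

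Our guarantees compare each kernel with the Laplace matrices $L_\eta=(e^{-\eta D_{ij}})_{i,j}$, where $\eta\in[0,\infty]$ and $(L_\infty)_{ij}=\mathbf 1[x_i=x_j]$.

**Definition 2 (Laplace index).** The index $\ell(K)$ is the infimum of the total mass of a measure $\mu$ on $[0,\infty]$ with $K\preceq\int L_\eta\,d\mu(\eta)$.

Laplace kernels have index at most $1$. The next result, proved in App. D, covers the other common radial kernels.

**Proposition 1 (Indices of radial kernels).** The following hold at every bandwidth, for kernels normalized so that $k(x,x)=1$.

(a) The inverse multiquadric kernel $(1+\eta^2\|x-y\|^2)^{-a}$ and the Matérn kernel of smoothness $a>0$ have $\ell(K)\le4+4\sqrt a$.

(b) Gaussian kernels and all their mixtures have $\ell(K)\le\min\{\sqrt{e(d+1)/2},\ 32\log_2n+65\}$.

By Schoenberg (1938), part (b) includes every continuous radial kernel that is positive definite in all dimensions.

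**Table 1: Kernels served by one coreset.** We report $m\nu$ up to constants, for kernels bounded by $1$.

| Algorithm | Kernels served | $m\nu$ |
|---|---|---|
| Uniform subsampling | all | $\sqrt m$ |
| GS-Thin (Carrell et al., 2025) | one | $1$ |
| GS-Thin on a sum of kernels | $N$, fixed in advance | $\sqrt N$ |
| **Thm. 1** | Laplace, Matérn, inverse multiquadric (bounded $a$), all bandwidths | $1$ |
| **Thm. 1** | all Gaussian scale mixtures | $\min(d^{1/4},\sqrt{\log n})$ |

### 2.1 Existing approaches

The standard way to serve several kernels is to thin with one that dominates them all. Dwivedi and Mackey (2022) use a sum of two kernels, and the aggregated test of Domingo-Enrich et al. (2023) uses the sum of all its candidates.

No choice of dominating kernel can answer our question, even on the line. Take $x_i=T^i$ and $\eta=T^{-t-1/2}$. As $T\to\infty$, the matrix $L_\eta$ tends to a limit that dominates $\mathbf 1_{[t]}\mathbf 1_{[t]}^\top$. A matrix $K$ that dominates all these limits yields a factorization of the triangular all-ones matrix with row norms at most $1$ and column norms at most $\max_i\sqrt{K_{ii}}$. This forces $\max_i\sqrt{K_{ii}}=\Omega(\log n)$ (Matoušek et al., 2020), and the single-kernel bounds of Carrell et al. scale with that quantity.

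Sets of low discrepancy for boxes need no kernel, but their bounds contain a factor $\log^{d-1/2}n$ (Nikolov, 2017). Charikar et al. (2024) apply discrepancy methods across distance scales to build a data structure for one smooth kernel. The closest result in spirit is that of Kulkarni et al. (2024), who make all prefix sums of a signed vector sequence $O(1)$-sub-Gaussian. Their family is indexed by time, whereas ours is indexed by scale.

## 3 Bandwidth-Free Sub-Gaussian Thinning

Our main result is proved in App. C.

**Theorem 1 (Bandwidth-free thinning).** Alg. 2 reads only $D$ and $m$. It returns exactly $m$ points and includes each input point with probability $m/n$. It is $(K,\nu)$-sub-Gaussian with
$$\nu=\frac{4000\sqrt{\ell(K)}}{m}$$
for every PSD matrix $K$ of finite index. In expectation it uses $O(n^4\log(2+\rho\log n))$ real-arithmetic operations, where $\rho$ is the ratio of the largest to the smallest nonzero distance.

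The rate $1/m$ is optimal even when the bandwidth is known (see Cor. 3). For the kernels of Prop. 1(a), ignorance of the bandwidth therefore costs only a constant factor.

One may first subsample uniformly to $m^2$ points, which adds $\max_iK_{ii}/m^2$ to $\nu^2$ (Carrell et al., 2025, Sec. 2.1). This replaces $n$ by $m^2$ in the runtime and in Prop. 1(b). Every Gaussian kernel then has $\nu=O(\sqrt{\log 2m}/m)$, which is the order that Kernel Halving guarantees for a single known one.

Since Def. 1 holds for each kernel, the low-rank theory applies to each kernel with its own spectrum. Thm. 1 of Carrell et al. (2025) and a union bound give the following guarantee for the maximum mean discrepancy, $\mathrm{MMD}_K^2=(p_{\rm in}-p_{\rm out})^\top K(p_{\rm in}-p_{\rm out})$.

**Corollary 1 (Low-rank MMD for unknown kernels).** Fix any $N$ kernel matrices of index at most $\ell$. With probability at least $1-\delta$, each of them satisfies
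$$\mathrm{MMD}_K^2\le\min_{r\le n}\Big\{\frac{4000^2\,\ell}{m^2}\Big(e^2r+e\log\frac N\delta\Big)+\lambda_{r+1}(K)\Big(\frac1m-\frac1n\Big)\Big\},$$
where $\lambda_j(K)$ is the $j$-th largest eigenvalue and $\lambda_{n+1}=0$.

Thinning with the sum of the kernels multiplies the first term by $N$. Here $N$ enters only through an additive logarithm.

For density estimation we can take a supremum over the whole continuum of bandwidths. The bandwidth may then be chosen after seeing the coreset, and separately for each query. The proof is in App. E.

**Corollary 2 (All queries and all bandwidths).** Let $k_\eta(x,y)=\varphi(\eta\|x-y\|)$ be a Laplace kernel or a continuous kernel from Prop. 1, and let $\ell$ be the stated bound on its index. With probability at least $1-\delta$,
$$\sup_{\eta>0}\,\sup_y\,\big|(\mathbb P_{\rm in}-\mathbb P_{\rm out})k_\eta(y,\cdot)\big|\le\frac{2+4000\sqrt{2\ell\,[(d+2)\log(nm+1)+\log(2/\delta)]}}{m}.$$

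For bounded $\ell$ and $n$ polynomial in $m$, this is the rate $\sqrt{d\log m}/m$ that Phillips and Tai (2020) obtain for one bandwidth. It involves no data radius or Lipschitz constant.

### 3.1 The algorithm

We round the vector $p=(m/n)\mathbf 1$ to $\{0,1\}^n$ in stages, moving from fine scales to coarse ones. Each stage runs a random walk that rounds the points it can compensate for cheaply and postpones the others.

**Algorithm 1: Walk.** The input is $p\in[0,1]^n$ with fractional coordinates $V$, and a symmetric matrix $M\succeq_0I$ on $V$.

Set $\mathcal A\leftarrow V$. While $\mathcal A\ne\emptyset$:

1. Let $\Pi$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal A$. Let $R=(\Pi M\Pi)^+$ be the pseudoinverse.
2. If $R_{ii}<1/70$ for some $i\in\mathcal A$, *postpone* one such $i$ by removing it from $\mathcal A$.
3. Otherwise make a *move*.
   - For $j\in\mathcal A$, let $\alpha_j^\pm$ be the largest number at most $n^{-1/2}$ with $p\pm\alpha_j^\pm Re_j\in[0,1]^n$.
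   - Choose $(j,\pm)$ with probability proportional to $1/(\alpha_j^\pm(\alpha_j^++\alpha_j^-))$, and set $p\leftarrow p\pm\alpha_j^\pm Re_j$.
   - Remove from $\mathcal A$ the coordinates that have reached $0$ or $1$.

**Algorithm 2: Bandwidth-free thinning.** All matrices are restricted to the currently fractional coordinates.

1. Set $p\leftarrow(m/n)\mathbf 1$. While two identical points are both fractional, transfer mass between them, with mean zero, until one is integral.
2. Set $\eta\leftarrow(\log n)/\min\{D_{ij}:D_{ij}>0\}$ and $H\leftarrow\mathbf 1\mathbf 1^\top$.
3. While $p$ has fractional coordinates, run one *stage*:
   - (a) Set $W\leftarrow L_\eta\circ H$. Let $M$ be $W-\eta D$ with every diagonal entry reset to $3$.
   - (b) Run Walk on $(p,M)$. List the postponed points in their order of postponement.
   - (c) On those points, factor $\Gamma=(e^{(M_{ij}-3)/2})_{i,j}$ as $UU^\top$ with $U$ upper triangular. Set $Q\leftarrow U_0U_0^\top$, where $U_0$ is $U$ with its diagonal set to zero.
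   - (d) Set $H\leftarrow\mathbf 1\mathbf 1^\top+18\,Q\circ H$ and $\eta\leftarrow\eta/2$.
4. Return $\{x_i:p_i=1\}$.

The term $-\eta D$ in $M$ controls every coarser bandwidth, with geometrically growing slack. The term $W$ controls every finer bandwidth.

The difficulty is to keep the diagonal of $W$ bounded as scales accumulate. We show that, on the postponed points, $L_{\eta/2}$ is dominated by a multiple of the identity plus a matrix with small diagonal. Because $L_\eta=L_{\eta/2}\circ L_{\eta/2}$, these small remainders multiply from stage to stage, so old scales fade geometrically. The identity parts are harmless because the walk is sub-Gaussian for the identity over all stages together.

The regularized directions $Re_j$ are modeled on the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024). Dominating the covariance of a move by its own diagonal is an idea of Bansal and Garg (2017). The maximal ergodic inequality of Yeadon (1977) suggested that all scales could share one exceptional part, although the proof does not use that inequality.

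## 4 Exact Constants from a Log-Gas

The constant in Thm. 1 is not optimized. For a smaller multiscale family of functions we can find the exact constant and write down a distribution that attains it.

Given distinct points $\phi_1,\dots,\phi_n$ of a Hilbert space and weights $z_i>0$, the *log-gas* is the distribution
$$\pi_z(S)\ \propto\ \prod_{i\in S}z_i\prod_{\{i,j\}\subseteq S}\|\phi_i-\phi_j\|^2,\qquad|S|=m.$$
These distributions form an exponential family with full support. The vector $(m/n)\mathbf 1$ lies in the relative interior of its mean polytope, so some $z$ makes all inclusion probabilities equal to $m/n$. We call that distribution *calibrated*.

**Theorem 2 (Log-gas thinning).** Draw the coreset from the calibrated log-gas. For every center $c$, scale $s>0$, vector $u$ and scalar $t$ with $\|u\|^2+t^2\le1$, the function
$$f(\phi)=\frac{2s\langle u,\phi-c\rangle+2ts^2}{s^2+\|\phi-c\|^2}$$
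satisfies $\mathbb E\exp(\tau(\mathbb P_{\rm in}-\mathbb P_{\rm out})f)\le\exp(\tau^2/2m^2)$ for all real $\tau$.

**Corollary 3 (Exact minimax constants).** Fix $m\ge1$.

(a) For distinct points $\phi_i=x_i$, the Cauchy density estimate $\mathbb P_{\rm out}(1+\eta^2\|\cdot-y\|^2)^{-1}$ has sub-Gaussian error with parameter $1/(2m)$, for every $y$ and $\eta$.

(b) Every PSD matrix $K$ with diagonal at most $1$ admits a $(K,1/m)$-sub-Gaussian thinning.

Neither constant can be lowered in the worst case, even by an algorithm that knows the kernel. The lower bound $1/(2m)$ also holds for Laplace kernels.

Both results are proved in App. F. Part (b) sharpens the constant $2/\sqrt3$ of GS-Thin to its optimal value. Part (a) holds because inversions of the space change a log-gas only through its weights $z$, so the calibrated distribution has no preferred scale.

On the line, $\pi_z$ is an orthogonal polynomial ensemble, for which bounded fluctuations of smooth linear statistics are classical. Bardenet and Hardy (2020) use determinantal ensembles for quadrature, and Rouault et al. (2024) use kernel Gibbs measures. Closest to Thm. 2 is the recent work of Guo et al. (2026), who obtain sub-Gaussian vector balancing from an explicit Ising model on signs. Thm. 2 is a fixed-size relative of that result, and it covers all scales. Its proof rests on an Alexandrov–Fenchel inequality of Lee et al. (2025).

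## Limitations

Alg. 2 has a large constant and is much slower than Compress, and we report no experiments. We give no runtime bound for calibrating the log-gas. We do not know whether the factor $\min(d^{1/4},\sqrt{\log n})$ for Gaussian kernels can be removed.

## A Appendix Notation and Definitions

For $A\succeq_01\cdot0$, that is, for $A$ nonnegative on zero-sum vectors, define
$$\|f\|_A=\sup\{\langle f,v\rangle:\ v\text{ zero-sum},\ v^\top Av\le1\}.$$
*Features* of $A$ are vectors $\psi_i$ with $\|\sum_iv_i\psi_i\|^2=v^\top Av$ for all zero-sum $v$.

For a random zero-sum vector $\Delta$, let $\mathsf s(\Delta;A)$ be the least $s$ such that
$$\mathbb Ee^{\langle f,\Delta\rangle}\le e^{s\|f\|_A^2/2}\quad\text{whenever }\|f\|_A<\infty .$$
For PSD $K$ we have $\|Ku\|_K^2\le u^\top Ku$. Hence $\mathsf s(m(p_{\rm out}-p_{\rm in});K)\le s$ implies Def. 1 with $\nu=\sqrt s/m$. If $\Delta$ is supported on a fixed set, it suffices to bound $\mathsf s$ for the restriction of $A$ to that set.

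**Lemma A.1 (Calculus of sub-Gaussian parameters).**

(i) If $A\preceq_0cB$, then $\mathsf s(\Delta;A)\le c\,\mathsf s(\Delta;B)$.

(ii) $\mathsf s(\Delta;A+B)\le\mathsf s(\Delta;A)+\mathsf s(\Delta;B)$.

(iii) If $\mathsf s(\Delta;A)\le s$, and $\mathsf s(\Delta';A)\le s'$ conditionally on a history that determines $\Delta$, then $\mathsf s(\Delta+\Delta';A)\le s+s'$.

*Proof.* Part (i) follows from $\|f\|_B^2\le c\|f\|_A^2$, and part (iii) from the tower property.

For (ii), Riesz representation in the direct sum of the two feature spaces gives $f=g+h$ with $\|g\|_A^2+\|h\|_B^2\le\|f\|_{A+B}^2$. By Hölder's inequality, $\langle f,\Delta\rangle$ is sub-Gaussian with parameter $\sqrt{\mathsf s(\Delta;A)}\,\|g\|_A+\sqrt{\mathsf s(\Delta;B)}\,\|h\|_B$. Now apply Cauchy–Schwarz. ∎

**Lemma A.2 (Ordering of Laplace kernels).** For $0<\eta'\le\eta<\infty$, we have $L_\eta\preceq(\eta/\eta')L_{\eta'}$ and $0\preceq L_\eta\preceq_0-\eta D$.

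*Proof.* The subordination formula
$$e^{-\eta r}=\int_0^\infty e^{-ur^2}\,\frac{\eta}{2\sqrt\pi}\,u^{-3/2}e^{-\eta^2/4u}\,du\tag{1}$$
shows that $L_\eta/\eta$ is PSD and decreasing in $\eta$ in the PSD order. For zero-sum $v$, we have $v^\top L_{\eta'}v/\eta'\to-v^\top Dv$ as $\eta'\to0$. ∎

## B Analysis of the Walk

Put $\kappa=70$ and $\sigma^2=40\kappa^2$.

**Lemma B.1 (Guarantees for Alg. 1).**

(a) The increment $\Delta$ of $p$ over one call satisfies $\mathsf s(\Delta;M)\le\sigma^2$.

(b) Over any finite sequence of calls with adaptively chosen matrices, the total increment satisfies $\mathsf s(\Delta;I)\le\sigma^2$. The expected total number of moves is $O(n^2)$.

(c) In features of $M$, each postponed point has squared distance greater than $\kappa$ from the affine hull of the points postponed after it.

*Proof.* Since $M\succeq_0I$, we have $0\preceq R\preceq I$. A move has the form $\delta=\xi Re_j$ with $|\xi|\le n^{-1/2}$. The selection probabilities give $\mathbb E[\xi\mid j]=0$, and they make $\mathbb E[\xi^2\mathbf 1_{j=i}]$ equal to one number $\gamma$ for all $i\in\mathcal A$. Consequently
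$$\mathbb E\delta_i^2=\gamma(R^2)_{ii}\ge\gamma R_{ii}^2\ge\gamma/\kappa^2\qquad(i\in\mathcal A).\tag{2}$$

*Termination.* Each move either makes a coordinate integral or has $\|\delta\|^2\ge1/(n\kappa^2)$. The process $p$ is a martingale in $[0,1]^n$, so $\mathbb E\sum\|\delta\|^2\le n/4$. The expected number of moves is therefore at most $n+\kappa^2n^2/4$.

*Part (c).* We have $1/R_{ii}=\min\{v^\top Mv\}$, the minimum being over zero-sum $v$ supported on $\mathcal A$ with $v_i=1$. This is the squared distance from point $i$ to the affine hull of the other active points. When $i$ is postponed, those include all points postponed later.

*Part (a).* Fix $f$ with $\|f\|_M<\infty$. Let $\psi_i$ be features of $M-I$, and put $\beta=16\kappa^2$ and $\omega(x)=1+x(1-x)$, so that $\omega\in[1,5/4]$ on $[0,1]$. Define
$$\Phi(p,\mathcal A)=\min\Big\{\sum_{i\in\mathcal A}\big[(b_i)_+-b_ip_i+\beta\,\omega(p_i)g_i^2\big]+\beta\|\theta\|^2\Big\},$$
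where the minimum is over all decompositions
$$f_i=b_i+g_i+\langle\theta,\psi_i\rangle+c\qquad(i\in\mathcal A).$$
The objective is convex, piecewise quadratic and nonnegative, so the minimum is attained. Every summand is nonnegative, so shrinking $\mathcal A$ cannot increase $\Phi$. Taking $b=0$ and using Riesz representation shows that initially
$$\Phi\le\tfrac54\beta\|f\|_M^2=\sigma^2\|f\|_M^2/2 .$$
It therefore suffices to prove that $e^Z$ is a supermartingale, where $Z=\langle f,p\rangle+\Phi$.

Take a minimizer just before a move. Put $u_i=\omega(p_i)g_i$ and $h_i=\langle\theta,\psi_i\rangle$. Optimality in $c$, $\theta$ and $b_i$ gives, respectively,
$$\sum_iu_i=0,\qquad\theta=\sum_iu_i\psi_i,\qquad2\beta u_i\in[-p_i,1-p_i].$$
The third relation gives $|g_i|\le1/(2\beta)$. The first two give $Rh=R(M-I)u=u-Ru$. Hence
$$\|R(g+h)\|=\|u-R(u-g)\|\le\tfrac54\|g\|+\tfrac14\|g\|=\tfrac32\|g\| .$$

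Using the same decomposition after the move, we see that $Z$ increases by at most $X-Y$, where
$$X=\sum_{i\in\mathcal A}\big[g_i+h_i+\beta g_i^2(1-2p_i)\big]\delta_i,\qquad Y=\beta\sum_{i\in\mathcal A}g_i^2\delta_i^2 .$$
Here $X=\xi a_j$ for a vector $a$ with $\|a\|\le\frac32\|g\|+\frac12\|g\|=2\|g\|$. Together with (2), this gives
$$\mathbb EX=0,\qquad\mathbb EX^2\le4\gamma\|g\|^2,\qquad\mathbb EY\ge16\gamma\|g\|^2 .$$
Since $\|g\|\le\sqrt n/(2\beta)$ and $\|\delta\|\le1$, we also have $|X|\le1/\beta$ and $0\le Y\le1/(4\beta)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ now yields
$$\mathbb Ee^{X-Y}\le1-\mathbb EY+2\mathbb EX^2+2\mathbb EY^2\le1-\tfrac12\mathbb EY+2\mathbb EX^2\le1 .$$
Fatou's lemma and $\Phi\ge0$ complete the proof of (a).

*Part (b).* Subtract a constant from $f$ so that $\|f\|_2=\|f\|_I$. Use the same potential with $\theta=0$ and $c=0$, summed over all initially fractional coordinates. It depends on neither $M$ nor $\mathcal A$, so it carries over from one call to the next.

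Optimality in $b_i$ still gives $|g_i|\le1/(2\beta)$. For a given move, replace $g$ by its restriction to $\mathcal A$. Then $h=0$ and $\|Rg\|\le\|g\|$, so the estimates for $X$ and $Y$ hold unchanged. ∎

## C Proof of Thm. 1: Bandwidth-free thinning

The first lemma turns affine separation into near-orthogonality.

**Lemma C.1 (Separated points are nearly orthogonal).** Suppose each of $a_1,\dots,a_k$ has squared distance at least $35$ from the affine hull of the later ones. Let $\Gamma_{ij}=e^{-\|a_i-a_j\|^2/2}$, and form $Q$ as in step 3(c) of Alg. 2. Then $\Gamma\preceq2I+2Q$ and $Q_{ii}\le1/36$.

*Proof.* The matrix $\Gamma$ is the Gram matrix of the unit vectors
$$F_j=e^{-\|a_j\|^2/2}\bigoplus_{l\ge0}a_j^{\otimes l}/\sqrt{l!}\,.$$
Fix $i$ and translate the points so that $a_i=0$, which leaves $\Gamma$ unchanged. By separation there is $\theta$ with $\|\theta\|^2\le1/35$ and $\langle\theta,a_j\rangle=1$ for all $j>i$. The vector $(1,-\theta,0,\dots)$ is orthogonal to each later $F_j$ and has inner product $1$ with $F_i$. So $F_i$ has squared distance at least $35/36$ from the span of the later vectors.

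Write $F_i=o_i+q_i$, where $q_i$ is the projection of $F_i$ onto that span. Then $Q$ is the Gram matrix of the $q_i$, and $\|q_i\|^2\le1/36$. The $o_i$ are mutually orthogonal with norms at most $1$. Thus $\|\sum_iv_iF_i\|^2\le2\|v\|^2+2v^\top Qv$. ∎

Index the quantities of stage $t=0,1,\dots$ by $t$, so that $\eta_t=2^{-t}\eta_0$. Let $V_t$ be the fractional set at the start of the stage and $\Delta_t$ the increment during it.

**Lemma C.2 (Stage invariants).** At every stage, $H_t\succeq\mathbf 1\mathbf 1^\top$ and the diagonal of $H_t$ is at most $2$. Moreover,
$$L_{\eta_t}\preceq W_t,\qquad I+W_t\preceq_0M_t,\qquad-\eta_tD\preceq_0M_t\qquad\text{on }V_t,\tag{3}$$
$$W_t\preceq18I+\tfrac12W_{t+1}\qquad\text{on }V_{t+1}.\tag{4}$$

*Proof.* We argue by induction and use the Schur product theorem throughout. The claims about $H_0$ are clear.

Assume the claims about $H_t$. Then $W_t\succeq L_{\eta_t}$. Also $M_t=N-\eta_tD$, where $N\succeq I+W_t$ has diagonal $3$. Since $-D$ is nonnegative on zero-sum vectors, (3) follows, and the call to Walk is valid.

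Let $\sqrt2\,a_i$ be features of $M_t$. Then $\|a_i-a_j\|^2=3-(M_t)_{ij}$, so the matrix $\Gamma$ of Alg. 2 is that of Lem. C.1. By Lem. B.1(c), the postponed points satisfy the hypothesis of that lemma. Expanding the entrywise exponential gives
$$\Gamma=e^{-3/2}\,L_{\eta_{t+1}}\circ(e^{N_{ij}/2})_{i,j}\succeq e^{-3/2}L_{\eta_{t+1}} .$$
As $2e^{3/2}<9$, we obtain $L_{\eta_{t+1}}\preceq9I+9Q$ on $V_{t+1}$. Therefore
$$W_t=L_{\eta_{t+1}}\circ(L_{\eta_{t+1}}\circ H_t)\preceq18I+9\,L_{\eta_{t+1}}\circ Q\circ H_t\preceq18I+\tfrac12W_{t+1}.$$
Finally, $H_{t+1}\succeq\mathbf 1\mathbf 1^\top$, and its diagonal is at most $1+18\cdot\frac1{36}\cdot2=2$. ∎

**Termination and runtime.** All updates are zero-sum and have mean zero. Once $\eta_t\max_{ij}D_{ij}\le1$, every pair satisfies
$$(e_i-e_j)^\top M_t(e_i-e_j)\le6+4+2<\kappa .$$
By Lem. B.1(c), at most one point is then postponed. In fact none is, because $\sum_ip_i=m$ is an integer. So there are $O(\log(2+\rho\log n))$ stages, the output has size $m$, and the inclusion probabilities are $m/n$.

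Each stage recomputes $R$ at most $n$ times, at cost $O(n^3)$ each. Each of the $O(n^2)$ expected moves costs $O(n^2)$. This gives the stated runtime. We set $\Delta_t=0$ after the last stage.

**Later stages.** Write $\Delta_{\ge t}=\sum_{u\ge t}\Delta_u$. We claim that, conditionally on the history before stage $t$,
$$\mathsf s(\Delta_{\ge t};W_t)\le38\sigma^2 .\tag{5}$$
This is trivial after the last stage, whose index is bounded deterministically, so we use backward induction.

Condition on the history through stage $t$. By (4), Lem. A.1(i, ii), Lem. B.1(b) and the induction hypothesis,
$$\mathsf s(\Delta_{\ge t+1};W_t)\le18\sigma^2+\tfrac12\cdot38\sigma^2=37\sigma^2 .$$
By (3) and Lem. B.1(a), we have $\mathsf s(\Delta_t;W_t)\le\sigma^2$. Lem. A.1(iii) then gives (5).

**An arbitrary bandwidth.** Transfers between identical points do not affect any $f$ with $\|f\|_{L_\eta}<\infty$, so we only need to bound $\Delta_{\ge0}$. The case $\eta=0$ is trivial.

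If $\eta\in[\eta_0,\infty]$, the off-diagonal entries of $L_\eta$ on $V_0$ are at most $1/n$. Thus $L_\eta\preceq2I$ there, and Lem. B.1(b) gives $\mathsf s(\Delta_{\ge0};L_\eta)\le2\sigma^2$.

Otherwise choose $t$ with $\eta_t\le\eta<2\eta_t$. For $u<t$, Lem. A.2 and (3) give $L_\eta\preceq_0(\eta/\eta_u)M_u$. By Lem. B.1(a), these stages contribute at most $\sigma^2\sum_{u<t}\eta/\eta_u\le2\sigma^2$. For the remaining stages, $L_\eta\preceq2L_{\eta_t}\preceq2W_t$, so by (5) they contribute at most $76\sigma^2$. In all cases,
$$\mathsf s(\Delta_{\ge0};L_\eta)\le78\sigma^2=78\cdot40\cdot70^2<4000^2 .$$

**An arbitrary kernel.** Suppose $K\preceq\int L_\eta\,d\mu$. By Carathéodory's theorem, the integral is a finite nonnegative combination of Laplace matrices with the same total mass. Lem. A.1(i, ii) completes the proof. ∎

## D Proof of Prop. 1: Indices of radial kernels

Rescaling the data permutes the Laplace kernels, so it suffices to treat one bandwidth.

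Consider a kernel $\int_0^\infty e^{-ur^2}w(u)\,du$ with $r=\|x-y\|$ and $w\ge0$. Take $\eta=2^{j+1}$ and $u\in[4^j,4^{j+1}]$. The mixing density in (1), multiplied by $u$, equals $\zeta e^{-\zeta^2}/\sqrt\pi$ with $\zeta=\eta/(2\sqrt u)\in[\frac12,1]$. This is at least $1/(e\sqrt\pi)>1/5$. Comparing mixing densities gives
$$\ell(K)\le5\sum_{j\in\mathbb Z}\ \sup_{4^j\le u\le4^{j+1}}u\,w(u).\tag{6}$$

**Part (a).** Let $G$ have the Gamma$(a)$ distribution. The inverse multiquadric kernel is $\mathbb Ee^{-Gr^2}$, and the Matérn kernel is $\mathbb Ee^{-r^2/4G}$. In both cases $uw(u)$ is the density of $\log u$. It is unimodal, with maximum $(a/e)^a/\Gamma(a)\le\sqrt{a/2\pi}$ by Stirling's inequality.

On each interval, the supremum of a function is at most its average plus its variation. So (6) is at most $5(1/\log4+2\sqrt{a/2\pi})\le4+4\sqrt a$.

**Part (b).** The index is convex, so it suffices to treat $e^{-r^2}$.

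For the first bound, put $a=(d+1)/2$. On $\mathbb R^d$, the spectral densities of $e^{-r^2}$ and $e^{-\sqrt2r}$ are
$$(4\pi)^{-d/2}e^{-\|\xi\|^2/4}\qquad\text{and}\qquad\sqrt2\,\Gamma(a)\,\pi^{-a}(2+\|\xi\|^2)^{-a}.$$
Since $y^ae^{-y/4}\le(4a/e)^a$ for $y\ge0$, their ratio is at most $\sqrt{2\pi e}\,(a/e)^a/\Gamma(a)\le\sqrt{ea}$. Hence $K\preceq\sqrt{ea}\,L_{\sqrt2}$.

For the second bound, let $k=2\lceil\log_2n\rceil+2$ and
$$h(s)=\frac2\pi\sqrt{1-s^2}\,\sum_{j<k}U_j(0)U_j(s),\qquad s\in[-1,1],$$
where $U_j$ are the Chebyshev polynomials of the second kind. Then $|h|\le2k/\pi$, and $\int hq=q(0)$ for every polynomial $q$ of degree less than $k$.

On $[-1,1]$, the function $s\mapsto e^{-(1+s/2)r^2}$ differs from its Taylor polynomial of degree $k-1$ by at most $e^{-r^2}\sum_{j\ge k}(r^2/2)^j/j!\le2^{-k}$. Therefore
$$\Big|e^{-r^2}-\int_{-1}^1h(s)e^{-(1+s/2)r^2}ds\Big|\le\frac{4k}\pi\,2^{-k}\le\frac1n .$$
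The corresponding error matrix is dominated by $L_\infty$. Replacing $h$ by its upper bound, we find that $K$ is dominated by $L_\infty$ plus the Gaussian mixture with density $w=(4k/\pi)\mathbf 1_{[1/2,3/2]}$. By (6), $\ell(K)\le1+16k\le32\log_2n+65$. ∎

## E Proof of Cor. 2: All queries and all bandwidths

Translate the data so that they span a $d$-dimensional linear subspace. Assign to each pair $(y,\eta)$ the pattern of the $nm$ indicators $\mathbf 1[k_\eta(y,x_i)\ge j/m]$, for $i\le n$ and $j\le m$.

The profile $\varphi$ is continuous and nonincreasing. Each indicator is therefore constant or has the form $\mathbf 1[\|x_i-y\|^2\le t_j^2\eta^{-2}]$. This is a halfspace condition on $d+2$ parameters: the projection of $y$ onto the data span, $\|y\|^2$, and $\eta^{-2}$. So there are at most $(nm+1)^{d+2}$ patterns.

Two functions with the same pattern differ by at most $1/m$ on the data, and so their errors differ by at most $2/m$. Choose one function for each pattern. It has norm at most $1$ for its own kernel, so App. C shows that its error is sub-Gaussian with parameter $4000\sqrt\ell/m$. A union bound finishes the proof. ∎

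## F Proofs of Thm. 2 and Cor. 3: Log-gas thinning

We use the following result of Lee et al. (2025, Thm. 3.1 and inequality (4.1)). Let $A$ be a symmetric matrix with nonnegative entries and at most one positive eigenvalue. For $k\ge2$, define
$$\mathcal V(a_1,\dots,a_k)=\sum_{i_1,\dots,i_k}\ \prod_l(a_l)_{i_l}\prod_{l<l'}A_{i_li_{l'}} .$$
Then all nonnegative vectors $a_1,\dots,a_k$ satisfy
$$\mathcal V(a_1,a_2,a_3,\dots,a_k)^2\ge\mathcal V(a_1,a_1,a_3,\dots,a_k)\,\mathcal V(a_2,a_2,a_3,\dots,a_k).\tag{7}$$

**Lemma F.1 (Variance under arbitrary weights).** Let $y_1,\dots,y_n$ be distinct unit vectors and let $z_i>0$. Draw an $m$-subset $S$ with probability proportional to $\prod_{i\in S}z_i\prod_{\{i,j\}\subseteq S}(1-\langle y_i,y_j\rangle)$. Then $\operatorname{Var}\sum_{i\in S}\langle v,y_i\rangle\le\|v\|^2$ for every vector $v$.

*Proof.* Adjoin the two points $0$ and $\epsilon v$, where $\epsilon\|v\|<1$. On the enlarged set, the matrix $A=(1-\langle y,y'\rangle)$ has nonnegative entries. It has at most one positive eigenvalue, because it is $\mathbf 1\mathbf 1^\top$ minus a Gram matrix.

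Apply (7) with $k=m+2$. Take $a_1$ and $a_2$ to be the indicators of the two new points, and take all other $a_l$ equal to $z$, extended by zero. Terms that repeat an original point vanish, since $A_{ii}=0$. With $\chi=\prod_{i\in S}(1-\epsilon\langle v,y_i\rangle)$, the inequality reads
$$(\mathbb E\chi)^2\ge(1-\epsilon^2\|v\|^2)\,\mathbb E\chi^2 .$$
Equivalently, $\operatorname{Var}\chi\le\epsilon^2\|v\|^2\,\mathbb E\chi^2$. Divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

**Proof of Thm. 2.** Put $q_i=s^2+\|\phi_i-c\|^2$ and
$$y_i=\big(2s(\phi_i-c),\ s^2-\|\phi_i-c\|^2\big)/q_i .$$
These are unit vectors, and they satisfy
$$1-\langle y_i,y_j\rangle=\frac{2s^2\|\phi_i-\phi_j\|^2}{q_iq_j},\qquad f(\phi_i)=\langle(u,t),y_i\rangle+t .$$
Because $|S|=m$ is fixed, $\pi_z$ is the distribution of Lem. F.1 with weights $z_iq_i^{m-1}$. Tilting it by $\exp(\tau\sum_{i\in S}f(\phi_i))$ changes only the weights.

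The second derivative of $\tau\mapsto\log\mathbb E\exp(\tau\sum_{i\in S}f(\phi_i))$ is a variance under such a tilt, so it is at most $1$ everywhere. Calibration makes the first derivative at zero equal to $m\,\mathbb P_{\rm in}f$. Integrating twice proves the claim. ∎

**Proof of Cor. 3.** For (a), apply Thm. 2 with $u=0$, $t=1$, $c=y$ and $s=1/\eta$. Then $f$ is twice the Cauchy kernel.

For (b), fix $0<\theta<1$. The matrix $\theta K+\operatorname{diag}(1-\theta K_{ii})$ dominates $\theta K$ and is the Gram matrix of distinct unit vectors $\phi_i$. With $c=0$, $s=1$ and $t=0$, the function in Thm. 2 is $f(\phi_i)=\langle u,\phi_i\rangle$. So the calibrated log-gas is $(K,1/(m\sqrt\theta))$-sub-Gaussian. Any subsequential limit of these distributions as $\theta\to1$ is $(K,1/m)$-sub-Gaussian.

For the lower bounds, take $n=2m$ distinct points. Every $m$-subset has error exactly $1/(2m)$ in absolute value on the indicator of $x_1$. As $\eta\to\infty$, the Cauchy and Laplace kernels centered at $x_1$ converge to this indicator. A sub-Gaussian parameter is at least the root mean square of the error, so the constant $1/(2m)$ cannot be lowered.

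Finally, for $f=(1,-1,\dots,-1)$ and $K=ff^\top$, every $m$-subset has error exactly $1/m$ on $f$. This forces $\nu\ge1/m$. ∎
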